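# Fixed-Budget Pure Exploration with Infinitely Many Arms and Few Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study pure exploration with infinitely many Bernoulli arms, whose means are drawn from an unknown reservoir. A learner with a strict budget of $N$ pulls must return a good arm while minimizing its probability of error. The optimal error of a fully sequential learner is known to be $\exp(-(c+o(1))N/\log^2N)$, and the algorithm attaining it tests one arm at a time. We determine the optimal error exponent, including its leading constant, when the pulls must be made in $T$ rounds. It equals
$$(1+o(1))\,\frac{C_T\,N}{4\sinh^2\big(\frac{\log N}{2T+2}\big)}$$
uniformly over all $T\ge1$, for an explicit constant $C_T$. For fixed $T$, the exponent is therefore of order $N^{T/(T+1)}$. The sequential exponent is attainable if and only if $T/\log N\to\infty$, and $\log_2N$ rounds give about 96% of it. Whenever $T\to\infty$, the optimum is attained by an elimination algorithm that knows none of the problem parameters. Our lower bounds hold even for learners that know the reservoir.

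## 1 Introduction

In an infinite-armed bandit, every new arm $i$ has a hidden mean $p_i$, drawn independently from a *reservoir* $\mu$ on $[0,1]$. Pulling the arm produces a Bernoulli$(p_i)$ reward. Suppose that at least an $\eta$ fraction of the reservoir has mean at least $\alpha$. We wish to find an arm with mean above some $\beta<\alpha$, using at most $N$ pulls, with the smallest possible probability of error $\delta$. This is the *biased coin problem* of Grossman and Moshkovitz [8], or fixed-budget pure exploration with infinitely many arms [7]. We consider a learner that has only $T$ rounds. It may make many pulls in a round, but it sees their outcomes only when the round ends. Two examples motivate this restriction.

**Screening:** A laboratory searches a very large library of compounds with a fixed stock of assays. Assays run in parallel, but each batch takes days to return.

**Randomized search:** A procedure generates random candidates, such as model configurations or solutions to an optimization problem, which can only be checked by noisy tests [8, 12]. Here $N$ is the total number of tests and $T$ is the parallel time.

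The sequential case is well understood. Gong and Sellke [7] showed that the optimal exponent is $\log(1/\delta)\sim cN/\log^2N$, where $c$ is half the squared Fisher distance between $\alpha$ and $\beta$. The algorithms of [7, 8] examine one arm after another, so they can take on the order of $N/\log^2N$ rounds or more. This leaves two questions. How many rounds does the sequential exponent require? What is the best exponent with fewer rounds? To our knowledge, even its order of growth for a fixed $T\ge2$ has not been determined. We answer both questions with sharp constants.

**Our contributions:** ***(i)*** In Section 3, we give an algorithm for $T\to\infty$ whose only inputs are $N$ and $T$. We also give an algorithm for fixed $T$, whose first round is deliberately uneven. ***(ii)*** In Section 4, we prove matching lower bounds against all $T$-round algorithms. ***(iii)*** We combine these bounds into one formula for the minimax exponent that holds uniformly in $T$ (Corollary 4). We also show that the first algorithm is optimal on each individual reservoir in a broad class (Corollary 5).

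### 1.1 Related work

Bandits with infinitely many arms have been studied for cumulative regret [3], for simple regret [4], and for identification at fixed confidence [2, 5, 7]. At fixed confidence, $O(\log(1/\delta))$ pulls suffice in expectation [7]. A strict budget is harder. Grossman and Moshkovitz [8] showed that $O(\log(1/\delta)(\log\log(1/\delta))^2)$ pulls suffice, and Gong and Sellke [7] proved this order optimal and found the constant.

The work of Gong and Sellke is the closest to ours. Our lower bound builds on their idea of an adversary that gradually lowers empirical means, measured in Fisher distance, at a fixed price per pull. We add an exact treatment of batches of arbitrary size and a separate argument for the first round.

Our elimination routine is a form of sequential halving [10], which also underlies Hyperband [12]. Zhao et al. [16] analyze sequential halving when many arms are good, up to logarithmic factors in the exponent. Geometric schedules whose ratio is a $T$-th root of the range of sample sizes are used for batched regret minimization [6, 13], and by Thananjeyan et al. [14] for PAC identification in $T$ rounds. We use a schedule of this kind.

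Batched identification among finitely many arms is also studied in [1, 9, 11, 15]. With a fixed finite set of arms, one round already gives an exponent linear in $N$. In our problem, the number of rounds changes the power of $N$.

## 2 Problem setup

Fix $0<\beta<\alpha<1$ and $\eta\in(0,1)$. Let $\mathcal M$ be the set of reservoirs with $\mu([\alpha,1])\ge\eta$.

An *$(N,T)$-algorithm* chooses, in each of $T$ rounds, how many times to pull each arm. Its choices may depend on earlier rounds and on internal randomness, and it may start new arms in any round. It never makes more than $N$ pulls in total. Finally, it recommends an arm $\hat I$. The error event is $\mathrm{err}=\{p_{\hat I}\le\beta\}$, and the minimax error is
$$\delta^*(N,T)=\inf_{(N,T)\text{-algorithms}}\ \sup_{\mu\in\mathcal M}\ \mathbb P_\mu(\mathrm{err}).$$

Logarithms are natural. Asymptotic notation refers to $N\to\infty$ with $\alpha,\beta,\eta$ fixed, and $T$ may depend on $N$. We write $\mathrm{kl}(a,b)$ for the Bernoulli relative entropy, $\mathrm{kl}^+(a,b)=\mathrm{kl}(a,b)\mathbf 1\{a>b\}$, and $\phi(u)=2\arcsin\sqrt u$.

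**Challenges:** Consider a two-round algorithm that pulls $K_1$ arms $n_1$ times each, and then pulls $K_2$ finalists $n_2$ times each. It can fail in three ways.

- No good arm is drawn, which has probability $e^{-O(K_1)}$.
- All the finalists are lucky bad arms, which has probability $e^{-O(K_2n_1)}$.
- One bad finalist is lucky again, which has probability $e^{-O(n_2)}$.

The product of $K_1$, $K_2n_1$ and $n_2$ is at most $N^2$, which suggests an exponent of order $N^{2/3}$.

A sharp result must account for more. The reservoir may contain all intermediate means, so an error can arise from many small losses in quality. An algorithm may treat arms unequally, return to old arms, and adapt its schedule. Finally, once $T$ is of order $\log N$, the reuse of earlier samples affects the leading constant.

**Definition (The exponent).** Let
$$\Pi_T(\alpha,\beta)=\max_{\alpha=\theta_0\ge\theta_1\ge\dots\ge\theta_T=\beta}\ \prod_{t=1}^T\mathrm{kl}(\theta_{t-1},\theta_t),\qquad c(\alpha,\beta)=\tfrac12\big(\phi(\alpha)-\phi(\beta)\big)^2 .$$
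We omit the arguments when they are $(\alpha,\beta)$. With $h=\log\frac1{1-\eta}$ and $r=N^{1/(T+1)}$, define
$$C_T=\big((T+1)\,h\,\Pi_T\big)^{1/(T+1)},\qquad \Lambda(N,T)=C_T\,\frac{Nr}{(r-1)^2}=\frac{C_T\,N}{4\sinh^2\big(\frac{\log N}{2T+2}\big)}. \tag{1}$$
We also use
$$\tau=T\Big(1-\frac1r\Big),\qquad \Gamma=\Gamma(N,T)=\frac{Nr}{T^2(r-1)^2}=\frac N{r\tau^2}. \tag{2}$$
Note that $\tau\asymp\min\{T,\log N\}$ and $\tau\le\log N$.

**Summary of results:** We prove that $\log(1/\delta^*)\sim\Lambda$ uniformly in $T$. Lemma 7 shows that $C_T\sim c/T^2$, so $\Lambda\sim c\Gamma$ whenever $T\to\infty$. This gives the following regimes.

| Rounds | Optimal exponent, up to a factor $1+o(1)$ |
|---|---|
| $T=1$ | $\sqrt{2h\,\mathrm{kl}(\alpha,\beta)\,N}$ |
| $T$ fixed | $C_T\,N^{T/(T+1)}$ |
| $1\ll T\ll\log N$ | $c\,N^{T/(T+1)}/T^2$ |
| $T\sim(\log N)/(2z)$, with $z>0$ fixed | $(z/\sinh z)^2\,cN/\log^2N$ |
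| $T\gg\log N$ | $cN/\log^2N$ |

## 3 Algorithms and upper bounds

Both of our algorithms use the following routine. A *schedule* consists of pull counts $0=n_0<n_1<\dots<n_R$ and arm counts $K_1\ge\dots\ge K_R\ge K_{R+1}=1$. We write $m_t=n_t-n_{t-1}$.

> **Algorithm 1: Elimination**
>
> 1. Let $S_1$ be a set of $K_1$ new arms.
> 2. In round $t=1,\dots,R$, pull each arm of $S_t$ another $m_t$ times. Let $S_{t+1}$ consist of the $K_{t+1}$ arms of $S_t$ with the largest empirical means over all their $n_t$ pulls.
> 3. Return the arm in $S_{R+1}$.

When $T\to\infty$, we choose the schedule as follows. If $T>(\log N)^{5/4}$, first replace $T$ by $\lfloor(\log N)^{5/4}\rfloor$. This changes $\Gamma$ only by a factor $1+o(1)$. Let $R$ be the least $t$ with $r^t\ge\Gamma/\tau$, and for $2\le t\le R$ set
$$K_1=\lceil\tau^{1/4}\Gamma\rceil,\quad m_1=\lceil\tau^{3/2}r\rceil,\quad m_t=\lceil\tau^{3/2}(r^t-r^{t-1})\rceil,\quad K_t=\Big\lfloor\frac{N-K_1m_1}{T\,m_t}\Big\rfloor. \tag{3}$$
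This schedule depends only on $N$ and $T$.

**Theorem 1.** *Let $T\to\infty$ at any rate. For large $N$, Algorithm 1 with schedule (3) is an $(N,T)$-algorithm. For every $\alpha,\beta,\eta$, it satisfies*
$$\sup_{\mu\in\mathcal M}\mathbb P_\mu(\mathrm{err})\le\exp\big(-(c-o(1))\,\Gamma\big).$$

For fixed $T$, we start several groups of arms in parallel. A later group is needed only if all earlier groups look poor. That event is already unlikely, so later groups can be tested less thoroughly.

Fix $\epsilon\in(0,\alpha-\beta)$. Let $d_1,\dots,d_T$ be the factors of a maximizing product in $\Pi_T(\alpha-\epsilon,\beta)$, and let
$$\Lambda_\epsilon=(1-\epsilon)\big((T+1)\,h\,\Pi_T(\alpha-\epsilon,\beta)\,N^T\big)^{1/(T+1)}.$$
Choose a constant integer $G$ so large that
$$(1-\epsilon)^{T+1}\,\frac{T+1}G\sum_{g=0}^{G-1}\Big(1-\frac gG\Big)^T<1. \tag{4}$$
Group $g\in\{0,\dots,G-1\}$ has target $\lambda_g=(1-g/G)\Lambda_\epsilon$. Its schedule has $R=T$ and $K_1=\lceil\Lambda_\epsilon/(Gh)\rceil$. The other entries are defined backwards from $K_{T+1}=1$ by
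$$n_t=\Big\lceil\frac{\lambda_g}{T\,d_t\,K_{t+1}}\Big\rceil\quad(1\le t\le T),\qquad K_t=\Big\lfloor\frac N{T\,n_t}\Big\rfloor\quad(2\le t\le T). \tag{5}$$

> **Algorithm 2: Tapered elimination**
>
> 1. Run the first round of Algorithm 1 for all $G$ groups in parallel, on disjoint sets of arms.
> 2. Say that a group *passes* if the average empirical mean of its set $S_2$ is at least $\alpha-\epsilon$.
> 3. Complete Algorithm 1 for the passing group of smallest index, and return its output. If no group passes, return any arm.

**Theorem 2.** *Fix $T$ and $\epsilon$. For large $N$, Algorithm 2 is an $(N,T)$-algorithm, and*
$$\sup_{\mu\in\mathcal M}\mathbb P_\mu(\mathrm{err})\le\exp\big(-(1-o(1))\,\Lambda_\epsilon\big).$$

**Remark.** With $T=\lfloor\log_2N\rfloor$ we have $r\to2$, so (3) roughly halves the surviving set in each intermediate round. The resulting exponent is a fraction $2\log^22\approx0.961$ of the sequential optimum.

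**Comparison to prior work:** Theorem 1 attains the exponent of [7] with any $T=\omega(\log N)$, in place of a nearly linear number of rounds. It does so for all $\alpha,\beta,\eta$ simultaneously.

**Proof sketch for Theorems 1 and 2:** We follow the average empirical mean of the surviving arms. Selection can only increase this average. On an error, new samples must therefore bring it from about $\alpha$ down to about $\beta$, unless the final estimate is itself inaccurate. An identity for relative entropy assigns a cost to each decrease, and the total cost has an exponential tail. The schedules make every path from $\alpha$ to $\beta$ expensive. The full proofs are in Appendix A.

## 4 Lower bounds

Call a reservoir $\mu$ *regular* if $\mu([0,\alpha])=1$ and there is a $\zeta>0$ such that $\mu(A)\ge\zeta\,\mathrm{Leb}(A)$ for all Borel sets $A\subseteq[0,\alpha]$. Atoms are allowed. Write $h_\mu=-\log\mu([0,\beta])$.

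**Theorem 3.** *Fix a regular reservoir $\mu$. The following bounds hold uniformly over all $(N,T)$-algorithms, including those that know $\mu$.*

*(i) If $T$ is fixed, then*
$$-\log\mathbb P_\mu(\mathrm{err})\le(1+o(1))\big((T+1)\,h_\mu\,\Pi_T\,N^T\big)^{1/(T+1)}.$$

*(ii) If $T\to\infty$, then $-\log\mathbb P_\mu(\mathrm{err})\le(c+o(1))\,\Gamma$.*

Together with Section 3, this gives our main result.

**Corollary 4.** *We have*
$$\lim_{N\to\infty}\ \sup_{T\ge1}\ \left|\frac{\log(1/\delta^*(N,T))}{\Lambda(N,T)}-1\right|=0 .$$
*In particular, the exponent $(c-o(1))N/\log^2N$ is attainable if and only if $T/\log N\to\infty$. A constant fraction of it is attainable if and only if $T=\Omega(\log N)$.*

When $T$ grows, the bounds also match on individual reservoirs.

**Corollary 5.** *Let $T\to\infty$. On every regular reservoir, Algorithm 1 with schedule (3) has error $\exp(-(c+o(1))\Gamma)$. No $(N,T)$-algorithm has a larger leading constant on that reservoir.*

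**Comparison to prior work:** The lower bound of [7] applies to $T$-round algorithms, but it only limits their exponent to $(c+o(1))N/\log^2N$. Theorem 3 is strictly stronger whenever $T=O(\log N)$, and it is stronger by a polynomial factor for fixed $T$. Its proof also covers the sequential case.

### 4.1 Proof sketch for Theorem 3

We construct an alternative law for the rewards and bound its likelihood ratio against the true law on the error event. An arm that is pulled heavily on its first appearance is made bad, at a cost of $h_\mu$. Every other arm behaves naturally until it has been pulled many times. From then on, we spend $\kappa$ per pull to lower its empirical mean.

A batch that multiplies an arm's pull count by $q$ buys a decrease of about $\sqrt{2\kappa}\,(q-1)/\sqrt q$ in Fisher distance. This is convex in $\log q$, so an arm cannot reach a large pull count in few rounds while its empirical mean stays above $\beta$. Making the recommended arm bad is then cheap. For fixed $T$ the decreases are not small, and the product $\Pi_T$ takes the place of the Fisher distance. The full proofs are in Appendix B.

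## 5 Conclusion

We determined the minimax error exponent of fixed-budget pure exploration with infinitely many Bernoulli arms, for every number of rounds. The results are asymptotic in $N$ with $\alpha,\beta,\eta$ fixed. It would be useful to have bounds that remain sharp when $\eta$ or $\alpha-\beta$ shrinks with $N$. Our algorithm for fixed $T$ uses these parameters, and the exact price of not knowing them in that regime remains open.

## A Proof of Theorems 1 and 2

### A.1 Relative entropy estimates

Let $H$ be the binary entropy and $v(u)=u(1-u)$, so that $\phi'=v^{-1/2}\ge2$. By Taylor's theorem, $\mathrm{kl}(a,b)=(a-b)^2/(2v(\xi))$ for some $\xi$ between $a$ and $b$.

The function $\mathrm{kl}$ is jointly convex. Hence so is $\mathrm{kl}^+(a,b)=\min_{a'\ge a}\mathrm{kl}(a',b)$, which is also nondecreasing in $a$ and nonincreasing in $b$.

Suppose $n$ rewards with mean $a$ are followed by $m$ rewards with mean $x$. Let $b=(na+mx)/(n+m)$ be the pooled mean, and define
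$$J=J_{n,m}(a,x)=n\,\mathrm{kl}(a,b)+m\,\mathrm{kl}(x,b)=(n+m)H(b)-nH(a)-mH(x). \tag{6}$$
This is jointly convex in $(a,x)$. Expanding the logarithms gives, for every $p$,
$$n\,\mathrm{kl}(a,p)+m\,\mathrm{kl}(x,p)=J+(n+m)\,\mathrm{kl}(b,p). \tag{7}$$
From (6), and from (7) with $p=x$, we obtain
$$n\,\mathrm{kl}(a,b)\le J\le n\,\mathrm{kl}(a,x). \tag{8}$$

**Lemma 6.** *For every closed interval $I\subset(0,1)$ there is a constant $C$ with the following properties.*

*(a) Let $b\le a$ lie in $I$, and let $f=\phi(a)-\phi(b)$. Then both $\mathrm{kl}(a,b)$ and $(a-b)^2/(2v(b))$ lie between $e^{-Cf}f^2/2$ and $e^{Cf}f^2/2$.*

*(b) In (6), let $a,x\in[0,1]$ be arbitrary. Put $\rho=(n+m)/m$ and $f=(\phi(\bar a)-\phi(\bar b))_+$, where a bar denotes the nearest point of $I$. Then*
$$J\ge\frac{n\rho}2\cdot\frac{f^2}{1+C\rho f}.$$

*Proof.* (a) The two quantities, and also $f^2/2$, have the form $(a-b)^2/(2v(\xi))$ with $\xi\in[b,a]$. The claim follows because $\log v$ is Lipschitz on $I$ and $a-b\le f$.

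(b) We may assume $f>0$, so that $\Delta=a-b>0$. Then $b-x=n\Delta/m$ and $a-x=\rho\Delta$. The mean value theorem gives $\xi\in[b,a]\cap I$ with $\Delta\ge\bar a-\bar b=f\sqrt{v(\xi)}$. Since $v$ is 1-Lipschitz, $v\le v(\xi)+\rho\Delta$ on $[x,a]$. Therefore
$$J\ge\frac{n\Delta^2+m(n\Delta/m)^2}{2(v(\xi)+\rho\Delta)}=\frac{n\rho\,\Delta^2}{2(v(\xi)+\rho\Delta)}\ge\frac{n\rho}2\cdot\frac{f^2}{1+\rho f/\sqrt{v(\xi)}}.$$
The last step uses monotonicity in $\Delta$. Finally, $v$ is bounded away from zero on $I$. ∎

**Lemma 7.** *(a) $\Pi_T(\alpha,\beta)$ is continuous and nondecreasing in $\alpha$.*

*(b) $C_T\sim c/T^2$ as $T\to\infty$.*

*(c) Let $d_1,\dots,d_T$ be the factors of a maximizing product in $\Pi_T(\alpha,\beta)$. If $x_0,\dots,x_T\in[0,1]$ satisfy $x_0\ge\alpha$ and $x_T\le\beta$, then*
$$\sum_{t=1}^T\frac{\mathrm{kl}^+(x_{t-1},x_t)}{d_t}\ge T.$$

*Proof.* (a) Continuity follows from compactness. Raising $\theta_0$ increases the first factor, which gives monotonicity.

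(b) Apply Lemma 6(a) with $I=[\beta,\alpha]$. The increments $f_t=\phi(\theta_{t-1})-\phi(\theta_t)$ sum to $\sqrt{2c}$. So each product is within a factor $e^{\pm C\sqrt{2c}}$ of $\prod_t(f_t^2/2)$. By the AM–GM inequality, the maximum of the latter is $(c/T^2)^T$. Thus $\Pi_T=e^{O(1)}(c/T^2)^T$, and the claim follows from (1).

(c) By monotonicity we may take $x_0=\alpha$ and $x_T=\beta$. The sum is then a convex function of $(x_1,\dots,x_{T-1})$. The maximizing path $\theta$ is strictly decreasing, so the sum is differentiable there. Its gradient at $\theta$ equals the gradient of $\sum_t\log\mathrm{kl}(x_{t-1},x_t)$ at $\theta$, which is zero. Hence $\theta$ minimizes the sum, and the value there is $T$. ∎

### A.2 The cost of misleading Algorithm 1

For $i\in S_t$, let $X_{i,t}$ be the mean of its rewards in round $t$, and let $M_{i,t}$ be the mean of its first $n_t$ rewards. For $t\le R$, let $a_t$ be the average of $M_{i,t}$ over $i\in S_{t+1}$. For $t<R$, let $x_t$ and $b_t$ be the averages of $X_{i,t+1}$ and $M_{i,t+1}$ over the same set. The algorithm keeps the empirically best arms, so
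$$a_{t+1}\ge b_t\qquad(t<R). \tag{9}$$
Define $K_\Sigma=\sum_{t=2}^{R+1}K_t$ and
$$V=\sum_{t<R}K_{t+1}\,J_{n_t,m_{t+1}}(a_t,x_t)+n_R\,\mathrm{kl}(a_R,p_{\hat I}).$$
The pooled mean in the $t$-th term is $b_t$.

**Lemma 8.** *For every schedule, every $\mu\in\mathcal M$, and all $\epsilon,w>0$ and $\gamma\in(0,1)$,*
$$\mathbb P(a_1<\alpha-\epsilon)\le\binom{K_1}{K_2}\big(1-\eta+\eta e^{-2\epsilon^2n_1}\big)^{K_1-K_2}, \tag{10}$$
$$\mathbb P(V\ge w)\le\binom{K_1}{K_2}\Big(\frac2\gamma\Big)^{2K_\Sigma}e^{-(1-\gamma)w}. \tag{11}$$

*Proof.* By Hoeffding's inequality, each new arm independently has $M_{i,1}<\alpha-\epsilon$ with probability at most $1-\eta+\eta e^{-2\epsilon^2n_1}$. If $a_1<\alpha-\epsilon$, then all $K_1-K_2$ eliminated arms have this property. A union bound gives (10).

For (11), condition on the arm means and let
$$W=\sum_{i\in S_2}m_1\,\mathrm{kl}(X_{i,1},p_i)+\sum_{t=2}^R\sum_{i\in S_t}m_t\,\mathrm{kl}(X_{i,t},p_i).$$
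Suppose $i\in S_2$ is last pulled in round $t_i$. Iterating (7), its contribution to $W$ equals
$$\sum_{t<t_i}J_{n_t,m_{t+1}}(M_{i,t},X_{i,t+1})+n_{t_i}\,\mathrm{kl}(M_{i,t_i},p_i).$$
Drop the last term for every $i\ne\hat I$, and apply Jensen's inequality over each $S_{t+1}$. This gives $W\ge V$.

If $X$ is the mean of $m$ Bernoulli$(p)$ variables, the Chernoff bound gives $\mathbb P(m\,\mathrm{kl}(X,p)\ge y)\le2e^{-y}$. Hence $\mathbb E\,e^{(1-\gamma)m\,\mathrm{kl}(X,p)}\le2/\gamma$. The set $S_t$ is determined before round $t$. Conditioning successively, round $t\ge2$ therefore contributes a factor of at most $(2/\gamma)^{K_t}$ to $\mathbb E\,e^{(1-\gamma)W}$. For round 1, summing over all possible sets $S_2$ gives a factor of at most $\binom{K_1}{K_2}(2/\gamma)^{K_2}$. Markov's inequality now yields (11). ∎

### A.3 Proof of Theorem 1

We may assume $T\le(\log N)^{5/4}$. Let $\rho=r/(r-1)=T/\tau$. Then $\tau\to\infty$, $\rho=O(\tau^{1/4})$, $r=N^{o(1)}$ and $\Gamma=N^{1-o(1)}$. We will use the identities $r^T=\tau^2\Gamma$ and $N/T=\tau(r-1)\Gamma$.

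**Part 1: the schedule.** For large $N$ we have $2\le R\le T$. The first round uses $K_1m_1\sim N\tau^{-1/4}$ pulls, and each later round uses at most $(N-K_1m_1)/T$. So the budget is respected.

Before rounding, every $m_t$ is at least $\tau^{3/2}/\rho\to\infty$. Since $r^{R-1}<\Gamma/\tau$, we have $m_R\le(1+o(1))\tau^{1/2}(r-1)\Gamma$. It follows that $K_2\ge\dots\ge K_R\ge(1-o(1))\tau^{1/2}$. Thus all roundings change their arguments by factors $1+o(1)$, uniformly in $t$. With $\rho_t=n_{t+1}/m_{t+1}$, we obtain, uniformly for $t<R$,
$$\rho_t\sim\rho,\qquad K_{t+1}n_t\rho_t\sim\frac NT\cdot\frac{\rho}{r-1}=T\,\Gamma,\qquad n_R\ge\tau^{1/2}\Gamma. \tag{12}$$

Moreover, $K_t\le\Gamma\tau^{-1/2}r^{1-t}$ for $2\le t\le R$. Therefore $K_2=o(K_1)$, and
$$K_\Sigma\le1+\rho\,\Gamma\tau^{-1/2}=o(\Gamma),\qquad \log\binom{K_1}{K_2}\le K_2\log\frac{eK_1}{K_2}=O\big(\Gamma\tau^{-1/2}\log\tau\big)=o(\Gamma). \tag{13}$$

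**Part 2: the error.** Fix $0<\epsilon<(\alpha-\beta)/2$. Since $n_1\to\infty$ and $K_1/\Gamma\to\infty$, (10) and (13) give $\mathbb P(a_1<\alpha-\epsilon)=e^{-\omega(\Gamma)}$.

Suppose now that $a_1\ge\alpha-\epsilon$ and the algorithm errs. If $a_R\ge\beta+\epsilon$, Pinsker's inequality gives $V\ge2\epsilon^2n_R=\omega(\Gamma)$.

Otherwise, take $I=[\beta+\epsilon,\alpha-\epsilon]$ and $f_t=(\phi(\bar a_t)-\phi(\bar b_t))_+$. By (9), $f_t\ge\phi(\bar a_t)-\phi(\bar a_{t+1})$. Hence
$$\sum_{t<R}f_t\ge F_\epsilon:=\phi(\alpha-\epsilon)-\phi(\beta+\epsilon).$$
Lemma 6(b), (12) and the Cauchy–Schwarz inequality give
$$V\ge(1-o(1))\frac{T\Gamma}2\sum_{t<R}\frac{f_t^2}{1+2C\rho f_t}\ge(1-o(1))\frac{T\Gamma}2\cdot\frac{F_\epsilon^2}{T+2C\rho F_\epsilon}.$$
As $\rho/T=1/\tau\to0$, the right side is $(1-o(1))\,\Gamma F_\epsilon^2/2$.

By (11) and (13), the error probability is at most $\exp(-(1-\gamma-o(1))\Gamma F_\epsilon^2/2)$, uniformly over $\mathcal M$. Letting $\epsilon,\gamma\to0$ completes the proof. ∎

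### A.4 Proof of Theorem 2

**Part 1: the schedules.** In every group, $\lambda_g\asymp r^T$. Backward induction in (5) gives $n_t\asymp r^t$ and $K_t\asymp r^{T+1-t}$. The schedules are therefore valid for large $N$, rounding is negligible, and both $K_\Sigma$ and $\log\binom{K_1}{K_2}$ are $o(\Lambda_\epsilon)$.

We have $\prod_{t=1}^TK_{t+1}n_t=n_1\prod_{t=2}^TK_tn_t$. Substituting (5) shows that group $g$ has
$$n_1\sim\frac NT\cdot\frac{\lambda_g^T}{\Pi_T(\alpha-\epsilon,\beta)\,N^T}.$$
Multiply by $K_1$ and sum over $g$. The number of first-round pulls is asymptotic to $N/T$ times the left side of (4), so it is below $N/T$ for large $N$. Each later round uses at most $N/T$ pulls.

**Part 2: the error.** For the analysis, run all groups to completion. These runs are independent. By (10), a group fails to pass with probability at most
$$\exp\big(-(h-o(1))K_1\big)=\exp\big(-\Lambda_\epsilon/G+o(\Lambda_\epsilon)\big).$$

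Suppose group $g$ passes and its output is an error. Put $a_{T+1}=p_{\hat I}\le\beta$. By (8), (9), (5), and Lemma 7(c) with endpoints $(\alpha-\epsilon,\beta)$,
$$V\ge\sum_{t=1}^TK_{t+1}n_t\,\mathrm{kl}^+(a_t,a_{t+1})\ge\frac{\lambda_g}T\sum_{t=1}^T\frac{\mathrm{kl}^+(a_t,a_{t+1})}{d_t}\ge\lambda_g.$$
Since $\gamma$ in (11) is arbitrary, this event has probability at most $\exp(-\lambda_g+o(\Lambda_\epsilon))$.

Algorithm 2 uses group $g$ only if the $g$ earlier groups fail to pass. So it uses group $g$ and errs with probability at most
$$\exp\big(-g\Lambda_\epsilon/G-\lambda_g+o(\Lambda_\epsilon)\big)=\exp\big(-\Lambda_\epsilon+o(\Lambda_\epsilon)\big).$$
The same bound holds for the event that no group passes. Summing these $G+1$ terms proves the theorem. ∎

## B Proof of Theorem 3 and Corollaries 4 and 5

Since $\mu$ is fixed, we may fix the algorithm's random seed and assume that it is deterministic. Label the arms in order of first use. A *block* is the nonempty set of pulls of one arm in one round. A *transcript* $\omega$ lists all observed rewards. Constants in this appendix may depend on $\mu$.

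For a reward string $\sigma$ with $k$ ones among $n$ entries, let
$$\ell_u(\sigma)=\int_{[0,u]}p^k(1-p)^{n-k}\,d\mu(p).$$
If arm $i$ has string $\sigma_i$ in the transcript $\omega$, then
$$\mathbb P(\omega,\mathrm{err})=\ell_\beta(\sigma_{\hat I})\prod_{i\ne\hat I}\ell_\alpha(\sigma_i). \tag{14}$$

For $u\in\{\alpha,\beta\}$ and a string of length $1\le n\le N$ with mean $M$, we have
$$\frac{\zeta u}{4N}\,e^{-nH(M)-n\,\mathrm{kl}^+(M,u)}\le\ell_u(\sigma)\le e^{-nH(M)}. \tag{15}$$
The upper bound is the maximum of the integrand. For the lower bound, let $p_0=\min\{M,u\}$ and consider $p=(1-1/N)p_0+y/N$ with $y\in[0,u]$. These points form a subinterval of $[0,u]$ of length $u/N$. On it, the integrand is at least $(1-1/N)^N\ge1/4$ times its value at $p_0$.

### B.1 The alternative law

The construction has two parameters: a price $\kappa>0$ with $\kappa\to0$, and a threshold $\nu$ with
$$0\le\nu\le L:=\kappa^{-1}\log^4N.$$
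We define a law $\mathbb Q$ on transcripts by answering the algorithm as follows.

1. An arm is *spoiled* if its first block is in round 1 and has more than $\nu$ pulls, or if its first block is in a later round and has more than $L$ pulls. Its mean is drawn from $\mu$ conditioned on $[0,\beta]$, and all its rewards are drawn with that mean.

2. Every other arm receives a mean from $\mu$ and a tape of independent rewards with that mean. A block that leaves the arm with at most $L$ pulls in total is read from this tape. These blocks form the arm's *natural part*, which includes its first block.

3. All remaining blocks are *steered*. Suppose the arm has $n$ rewards with mean $a$, and the block has size $m$. Let $k$ be the largest integer in $[0,m\min\{a,\alpha\}]$ with $J_{n,m}(a,k/m)\ge\kappa m$. If there is no such integer, let $k=0$. The block is a uniformly random string with $k$ ones.

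A steered block never raises the arm's empirical mean.

Call a transcript in the support of $\mathbb Q$ *typical* if every prefix of every natural part, with length $n$ and mean $a$, satisfies
$$n\,\mathrm{kl}^+(a,\alpha)\le3\log N. \tag{16}$$
All tape means are at most $\alpha$. The Chernoff bound and a union bound over $N$ tapes and $N$ lengths give $\mathbb Q(\text{typical})\ge1-1/N$. On a typical transcript, (16) also holds after each steered block. Indeed, such a block has mean at most $\alpha$, and $\mathrm{kl}^+(\cdot,\alpha)$ is convex.

Let $D$ be the number of arms spoiled in round 1, and let $N_{\rm st}$ be the number of pulls in steered blocks. If the recommended arm ends with $n$ rewards of mean $M$, let $Z=n\,\mathrm{kl}^+(M,\beta)$. If that arm is spoiled or was never pulled, let $Z=0$ instead.

**Lemma 9.** *Suppose every arm has $O(\log^2N)$ blocks. Then*
$$-\log\mathbb P(\mathrm{err})\le h_\mu D+\max_{\omega\ \mathrm{typical}}\big(\kappa N_{\rm st}+Z\big)+O\Big(\frac{\kappa N}{\log N}+\log N\Big).$$

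*Proof.* Fix a typical $\omega$. We first show that each steered block satisfies
$$J_{n,m}(a,k/m)\le\kappa m+O(\log N). \tag{17}$$
This is immediate if no integer qualified in rule 3. Otherwise, let $k'=\min\{k+1,\ m\min\{a,\alpha\}\}$. If $k'=k+1$, then $J_{n,m}(a,k'/m)<\kappa m$ by the maximality of $k$. If not, (8) and (16) give $J_{n,m}(a,k'/m)\le n\,\mathrm{kl}^+(a,\alpha)\le3\log N$. Now $|k-k'|\le1$ and $|H(y)-H(y')|\le H(|y-y'|)$. So replacing $k'$ by $k$ changes each entropy term of (6) by at most $1+\log N$. This proves (17).

The probability $\mathbb Q(\omega)$ is a product over arms. We compare each factor with the corresponding factor of (14).

- A spoiled arm contributes $e^{h_\mu}\ell_\beta(\sigma_i)$. Its ratio is at most $e^{h_\mu}$, whether or not it is recommended.
- An unspoiled arm that is neither steered nor recommended has ratio 1. An unpulled recommended arm has ratio $e^{h_\mu}$.
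- Any other arm contributes $\ell_\alpha(\sigma_i^{\rm nat})\prod\binom mk^{-1}$, where $\sigma_i^{\rm nat}$ is its natural part and the product is over its steered blocks.

Consider an arm of the last kind, and let $n$ and $M$ be its final count and mean. Use $\binom mk^{-1}\le(m+1)e^{-mH(k/m)}$ and the upper bound in (15), and telescope the entropy form of (6). The arm's factor in $\mathbb Q(\omega)$ is at most
$$e^{-nH(M)}\prod(m+1)e^{J}.$$
By (17) and the lower bound in (15), the logarithm of its ratio is at most
$$\sum\big(\kappa m+O(\log N)\big)+O(\log N)+n\,\mathrm{kl}^+(M,u).$$
For the recommended arm, $u=\beta$ and the last term is $Z$. For every other arm, $u=\alpha$ and the last term is at most $3\log N$.

At most $N/L$ arms are steered or are spoiled after round 1. Their overheads total $O((N/L)\log^3N)=O(\kappa N/\log N)$. Therefore
$$\log\frac{\mathbb Q(\omega)}{\mathbb P(\omega,\mathrm{err})}\le h_\mu D+\kappa N_{\rm st}+Z+O\Big(\frac{\kappa N}{\log N}+\log N\Big).$$
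Summing $\mathbb P(\omega,\mathrm{err})$ over typical transcripts proves the lemma. ∎

It remains to bound $Z$.

**Lemma 10.** *For large $N$, consider a typical transcript with $Z>\log(1/\beta)\log^2N$. Then every steered block of the recommended arm satisfies $J\ge\kappa m$. Moreover, the arm's empirical means after its natural part and after each steered block form a nonincreasing sequence in $(\beta,\alpha+o(1)]$.*

*Proof.* The sequence is nonincreasing by construction, and its last term exceeds $\beta$ because $Z>0$. If a steered block had $J<\kappa m$, then $k=0$. But then $J\ge m\,\mathrm{kl}(0,b)\ge m\beta$, which is a contradiction once $\kappa\le\beta$.

Let $n^0$ be the length of the natural part. We claim that $n^0\ge\log^2N$. If there is no steered block, this follows from $Z\le n^0\log(1/\beta)$. Otherwise, suppose $n^0<\log^2N$. The first steered block then has size $m\ge L/2$, and its mean $x$ satisfies $a\ge x\ge b-n^0/m\ge\beta/2$. By (8),
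$$\tfrac12\log^4N\le\kappa m\le J\le n^0\,\mathrm{kl}(a,x)\le n^0\log(2/\beta),$$
which is impossible for large $N$. This proves the claim.

By (16) and Pinsker's inequality, the mean of the natural part is at most $\alpha+\sqrt{3/(2\log N)}$. ∎

For a $T$-round algorithm, a pulled and unspoiled arm falls into one of two cases:
$$\text{it has }T-1\text{ steered blocks and }n^0\le\nu,\qquad\text{or}\qquad\text{it has at most }T-2\text{ steered blocks and }n^0\le L. \tag{18}$$
Indeed, if it has $T-1$ steered blocks, then its natural part is a single block in round 1.

For a steered block, we write $q=(n+m)/n$ for the growth in the pull count. Note that $a-b=(q-1)(b-x)$.

### B.2 Proof of Theorem 3(i)

Let $A=((T+1)h_\mu\Pi_TN^T)^{1/(T+1)}$, so that $A\asymp r^T$. Fix $\epsilon\in(0,1)$.

**Part 1: the parameters.** Let $N_1$ be the number of pulls in round 1. Let $u_1\ge u_2\ge\cdots$ be the sizes of its blocks, padded with zeros. We claim that some integer $j\in[0,A/h_\mu]$ satisfies
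$$u_{j+1}\le\frac{N_1\lambda^T}{\Pi_TN^T},\qquad\text{where }\lambda=A-h_\mu j. \tag{19}$$
If not, summing over $j$ and comparing with an integral gives the contradiction
$$N_1>\frac{N_1}{\Pi_TN^T}\int_0^{A/h_\mu}(A-h_\mu y)^T\,dy=N_1.$$

Let $\nu$ be the right side of the inequality in (19). Then $D\le j$ and $\nu=O(r)$. For $T=1$ take $\kappa=1/r$. For $T\ge2$ take
$$\kappa=\frac{T-1}T\cdot\frac{\lambda+\epsilon A}{N-N_1+\epsilon N}.$$
In both cases $\kappa\asymp1/r$. Hence $\nu\le L$ for large $N$, and the error term in Lemma 9 is $o(A)$. Since $N_{\rm st}\le N-N_1$, and $N_{\rm st}=0$ when $T=1$,
$$\kappa N_{\rm st}\le\frac{T-1}T(\lambda+\epsilon A). \tag{20}$$

For $T\ge2$, the AM–GM inequality gives
$$N_1\Big(\frac{N-N_1+\epsilon N}{T-1}\Big)^{T-1}\le\Big(\frac{(1+\epsilon)N}T\Big)^T.$$
Substituting the definitions of $\nu$ and $\kappa$, we get
$$\nu\,\kappa^{-(T-1)}\,\Pi_T\le(1+\epsilon)^T\frac\lambda T. \tag{21}$$
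This also holds for $T=1$, because $N_1\le N$.

**Part 2: the recommended arm.** Consider a typical transcript. We may assume that Lemma 10 applies, since otherwise $Z=o(A)$. Each steered block of the recommended arm then satisfies
$$\kappa q\le\mathrm{kl}(a,b)+o(1). \tag{22}$$
This is clear if $q\le\kappa^{-1/2}$. If $q>\kappa^{-1/2}$, then $b-x=o(1)$, and (8) gives $\kappa(q-1)\le\mathrm{kl}(a,x)=\mathrm{kl}(a,b)+o(1)$.

We have $Z=n^0\big(\prod q\big)\,\mathrm{kl}(M,\beta)$. In the first case of (18), the successive means, followed by $\beta$, form a nonincreasing path of $T$ steps that starts at or below $\alpha+o(1)$. By (22) and Lemma 7(a),
$$Z\le\nu\,\kappa^{-(T-1)}\big(\Pi_T+o(1)\big).$$
In the second case of (18), $Z=O(L\kappa^{-(T-2)})=O(r^{T-1}\log^4N)=o(A)$.

**Part 3: the total cost.** Lemma 9, (20) and (21) give
$$-\log\mathbb P(\mathrm{err})\le h_\mu j+(1+\epsilon)^T\lambda+\epsilon A+o(A)\le\big((1+\epsilon)^T+\epsilon+o(1)\big)A.$$
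Letting $\epsilon\to0$ proves the claim. ∎

### B.3 Proof of Theorem 3(ii)

Fix $\epsilon\in(0,1)$. In Parts 1 and 2 we assume $T\le\lceil\log^2N\rceil$. Take
$$\kappa=(1+\epsilon)^4\,\frac{c\,\Gamma}N\asymp\frac1{r\tau^2},\qquad \nu=\frac\tau\kappa.$$
Then $\kappa\to0$, $\nu\le L$, and $D\le N/\nu=o(\Gamma)$. Lemma 9 gives
$$-\log\mathbb P(\mathrm{err})\le(1+\epsilon)^4c\,\Gamma+\max_{\omega\ \mathrm{typical}}Z+o(\Gamma). \tag{23}$$
We will show that $Z=o(\Gamma)$. As before, we may assume that Lemma 10 applies.

**Part 1: one block.** Let $I=[\beta,(1+\alpha)/2]$, and let $C$ be its constant from Lemma 6. Consider a steered block of the recommended arm, and let $f=\phi(a)-\phi(b)$. We claim that, for large $N$,
$$2\kappa\,\frac{(q-1)^2}q\le(1+\epsilon)\,e^{Cf}f^2. \tag{24}$$

Choose a constant $\gamma>0$ such that $\mathrm{kl}(x,b)\le(1+\epsilon)(b-x)^2/(2v(b))$ whenever $b\in I$ and $0\le b-x\le\gamma$. If $b-x>\gamma$, then $f\ge a-b>\gamma(q-1)$, and (24) holds because $\kappa\to0$. Otherwise, Lemma 6(a) gives
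$$\kappa m\le J\le(1+\epsilon)\,e^{Cf}\,\frac{f^2}2\Big(n+\frac m{(q-1)^2}\Big)=(1+\epsilon)\,e^{Cf}\,\frac{f^2}2\cdot\frac{mq}{(q-1)^2},$$
which is (24).

Let $\psi(y)=2\operatorname{arsinh}(y/2)$, so that $\psi\big((q-1)/\sqrt q\big)=\log q$. On $[0,\infty)$, this function is increasing and concave, with $\psi(0)=0$. Also $y\psi'(y)\le2$, so $\psi(e^zy)\le\psi(y)+2z$ for $z\ge0$. Hence (24) implies
$$\log q\le\psi\Big(f\sqrt{\tfrac{1+\epsilon}{2\kappa}}\Big)+Cf. \tag{25}$$

**Part 2: all blocks.** Let $s=T-1$ or $s=T-2$, according to the case in (18). Put $y_0=(r-1)/\sqrt r$. Then
$$\psi(y_0)=\log r,\qquad \Gamma=\frac N{T^2y_0^2},\qquad y_0\psi'(y_0)=\frac{2(r-1)}{r+1}\ge\frac\tau T.$$
By Lemma 10, the increments $f$ sum to at most $\sqrt{2c}+o(1)$. Pad them with zeros to obtain $s$ terms, sum (25), and apply Jensen's inequality. For large $N$,
$$\sum\log q\le s\,\psi\Big(\frac{(1+o(1))\,T\,y_0}{s\,(1+\epsilon)^{3/2}}\Big)+O(1)\le s\,\psi\Big(\frac{y_0}{1+\epsilon}\Big)+O(1)\le s\log r-\frac{\epsilon\tau}4+O(1).$$
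The last step uses the tangent line to $\psi$ at $y_0$, together with $s\ge T/2$. It follows that
$$Z=O\big(n^0r^se^{-\epsilon\tau/4}\big).$$

Recall that $r^T=\tau^2\Gamma$. In the first case of (18), $n^0\le\nu=O(r\tau^3)$, so $n^0r^s=O(\tau^5\Gamma)$.

In the second case, we use $\log N\le2T\log r\le2\tau(1+\log r)$, which gives $\log^4N=O(\tau^4r)$. Then $n^0\le L=O(r^2\tau^6)$, so $n^0r^s=O(\tau^8\Gamma)$.

Since $\tau\to\infty$, both cases give $Z=O(\tau^8e^{-\epsilon\tau/4}\,\Gamma)=o(\Gamma)$. By (23),
$$-\log\mathbb P(\mathrm{err})\le\big((1+\epsilon)^4c+o(1)\big)\Gamma.$$

**Part 3: larger $T$.** Suppose $T>T_0:=\lceil\log^2N\rceil$. Simulate the algorithm while rounding each arm's cumulative pull count up to the grid $\{\lfloor(1+\epsilon)^j\rfloor:j\ge0\}$. Store the surplus rewards and use them to answer later requests. The simulation has the same error probability and makes at most $N'=\lfloor(1+\epsilon)N\rfloor$ pulls. Each arm has $O(\epsilon^{-1}\log N)$ blocks, which is at most $T_0-2$ for large $N$.

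The argument above used the limit on rounds only through the hypothesis of Lemma 9 and through (18). The simulation satisfies that hypothesis, and it always falls in the second case of (18) with $T_0$ in place of $T$. So the bound of Part 2 holds with $\Gamma(N',T_0)$. Finally,
$$\Gamma(N',T_0)\sim(1+\epsilon)\frac N{\log^2N}\sim(1+\epsilon)\,\Gamma(N,T).$$
Letting $\epsilon\to0$ proves the claim for every $T\to\infty$. ∎

### B.4 Proof of Corollaries 4 and 5

Every sequence of pairs $(N,T)$ with $N\to\infty$ has a subsequence on which $T$ is constant or tends to infinity. For the uniform limit in Corollary 4, it therefore suffices to treat these two cases. In the first, $\Lambda\sim C_TN^{T/(T+1)}$. In the second, $\Lambda\sim c\Gamma$ by Lemma 7(b).

Theorem 1, and Theorem 2 with $\epsilon\to0$, give $\log(1/\delta^*)\ge(1-o(1))\Lambda$. For the reverse inequality, apply Theorem 3 to
$$\mu=\eta\,\delta_\alpha+(1-\eta-\epsilon)\,\delta_0+\epsilon\,\mathrm{Unif}[0,\alpha],$$
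where $\delta_u$ is the point mass at $u$. This reservoir is regular and belongs to $\mathcal M$, and $h_\mu\to h$ as $\epsilon\to0$. The uniform limit follows.

The ratio of $\Lambda$ to $cN/\log^2N$ tends to zero for fixed $T$. For $T\to\infty$, it is asymptotic to $(z/\sinh z)^2$ with $z=\log N/(2T+2)$. This tends to 1 exactly when $z\to0$, and it stays bounded away from zero exactly when $z$ is bounded. This completes the proof of Corollary 4.

For Corollary 5, a regular reservoir gives positive mass to $[\alpha-\epsilon,\alpha]$ for every $\epsilon>0$. Schedule (3) does not depend on the problem parameters, so Theorem 1 gives an exponent of at least $(c(\alpha-\epsilon,\beta)-o(1))\Gamma$. Let $\epsilon\to0$ and compare with Theorem 3(ii). ∎
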